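# Coherent NL-PAC: Consistency Rules and Exact Transfer of Minimax Risk Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

The NL-PAC framework certifies a floor on the risk of learning from a language-model judge by counting the inputs at which the judge admits several labels. The targets behind this floor are chosen input by input, whereas an actual reading of a task obeys consistency rules across inputs. We ask how much of the floor survives such rules, and answer exactly for every rule language over every finite label set. Suppose each admissible label extends to an admissible labeling that obeys the rules. Then the worst-case ratio of coherent minimax risk to overlap mass is $1/\max\{2,\chi_f\}$, where $\chi_f$ is the fractional chromatic number of a graph on ordered pairs of labels. With two labels, the floor either survives in full or can vanish. With $C\ge3$ labels, the ratio is zero or at least $1/\binom C2$, and this value is attained. For finite languages, a zero ratio also makes the coherent risk NP-hard to approximate. Finally, we obtain certificates from unlabeled inputs for judges that mix over rule-abiding readings. Coherence throughout means compliance with the declared rules.

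## 1 Introduction

A language-model judge may follow one of several readings of its instructions without disclosing which. Anahtarci (2026) introduced NL-PAC to quantify the resulting risk. A label is *admissible* if the judge gives it probability at least $\tau$, and the *overlap mass* $D^\star_\tau$ is the probability that an input has several admissible labels. When supervision is blind to the target, every learner has worst-case risk at least $D^\star_\tau/2$ over the pointwise-admissible labelings.

Such labelings need not be coherent. That paper gives a conditional bridge to a supplied pool of readings, finds that its own pool fails the conditions, and leaves the transfer open. Often, however, one knows rules that every reading must obey. Paraphrases receive equal labels, negations receive opposite labels, and accepting a claim entails accepting its consequences. Rules of this kind are already used to test language models (Fluri et al., 2024). We ask: *which kinds of rules preserve the floor, and how much of it?*

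Some rules destroy it. Suppose at most one of $n$ equally likely submissions may be labeled a winner. Each can be ambiguous, so that $D^\star_\tau=1$, yet declaring no winner has risk at most $1/n$.

Formally, a rule language $\Gamma$ has a *transfer constant* $\rho(\Gamma)$, the worst-case ratio of coherent minimax risk to overlap mass. It also has a *conflict graph* $G_\Gamma$, which records the pairs of label changes that its rules can make mutually exclusive. We prove that
$$\rho(\Gamma)=\frac1{\max\{2,\chi_f(G_\Gamma)\}}.$$
The left side ranges over rulebooks of all sizes and all input distributions. The graph has only $C(C-1)$ vertices, where $C$ is the number of labels.

**Contributions.**

1. **Exact constant.** We prove the formula and construct a prior that witnesses it for all input distributions at once (Theorem 3.1).
2. **Gap.** Binary rules are lossless or admit no constant. For $C\ge3$ the least positive constant is $1/\binom C2$ (Corollaries 3.2 and 3.3). A gap of the same order holds when admissible sets have restricted shapes (Theorem 3.4).
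3. **Mixture judges.** We characterize when a small threshold always leaves a coherent reading admissible, and show that a positive tolerance removes this requirement (Theorem 4.1).
4. **Certification.** When $\rho(\Gamma)>0$, the pointwise audit certifies a coherent floor. When $\rho(\Gamma)=0$, no polynomial-time method approximates that floor within a constant factor unless P = NP (Corollary 4.2, Proposition 4.3).

**Adjacent literatures.** The closest question we know is that of Crescenzi and Rossi (2002), who classify the approximability of the largest Hamming distance between two solutions of a Boolean constraint system. Gopalan et al. (2009) classify the connectivity of Boolean solution sets. Brightwell and Keller (2015) compare the diameter of a poset's linear extensions with its number of incomparable pairs, and show that the ratio can tend to zero. For two labels, our dichotomy can also be read from Post's (1941) lattice. To our knowledge, the formula and the gap for general label sets are new.

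**Relation to classical theory.** We use the algebraic approach to constraint satisfaction, including the universal construction of Geiger (1968). Essentially the same graph on ordered label pairs appears in Takhanov (2010), where bipartiteness is part of a tractability criterion; see also Kolmogorov and Živný (2013). Our normal forms on two-label sets follow Bulatov (2011), and our Helly arguments follow Baker and Pixley (1975). Theorem 3.4 uses the minimal-range device of Hobby and McKenzie (1988). The consistency of thresholded mixtures parallels that of quota rules in judgment aggregation (Dietrich and List, 2007). The new steps turn a fractional coloring into a random binary operation, and that operation into a prior on targets.

**Scope of the guarantee.** The constant is a worst case over rulebooks in a language, so a particular rulebook may retain more. Obeying the rules does not make a labeling a human interpretation.

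**Roadmap.** Section 2 defines the objects, Section 3 computes the constant, and Section 4 treats certification. Sections 5 and 6 give examples and limitations. Longer proofs are in Appendix A.

## 2 Setup and Conflict Geometry

### 2.1 Admissible labels and consistency rules

Let $\mathcal X$ be a finite input set with a distribution $P$ of full support, and let $\mathcal Y$ be a set of $C\ge2$ labels. A *judge* is a family of label distributions $\pi(\cdot\mid x)$. For a threshold $\tau\in(0,1/2)$, put
$$A_\tau(x)=\{y:\pi(y\mid x)\ge\tau\},\qquad D^\star_\tau=P\{x:|A_\tau(x)|\ge2\}.$$
We assume each $A_\tau(x)$ is nonempty. The core $\mathsf{Sel}_\tau$ consists of the labelings that are admissible everywhere. The class $\mathcal F_{\tau,\zeta}$ allows violations on a set of mass less than $\zeta$.

Write $d_P(f,f')=P\{f\ne f'\}$. Under target-blind supervision, the minimax risk over a nonempty class $\mathcal C$ is, at every sample size,
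$$V(\mathcal C)=\min_H\max_{f\in\mathcal C}\mathbb E\,d_P(H,f),$$
where $H$ ranges over random classifiers. Anahtarci (2026) shows that $V(\mathsf{Sel}_\tau)$ equals $V^\star_\tau=\mathbb E[1-1/|A_\tau(X)|]$. For any random member $F$ of $\mathcal C$ and any labeling $f'$,
$$\sum_xP(x)\Bigl(1-\max_y\Pr[F(x)=y]\Bigr)\le V(\mathcal C)\le\max_{f\in\mathcal C}d_P(f',f).\tag{1}$$
The left side is the Bayes risk under the prior $F$.

**Definition 2.1 (Rules and classes).** A *rule language* $\Gamma$ is a set of relations on $\mathcal Y$. A *rulebook* is a finite set of requirements $(f(x_1),\dots,f(x_r))\in R$ with $R\in\Gamma$. A labeling meeting them all is a *solution*. A *$\Gamma$-class* is a nonempty set of the form
$$\mathcal C=\{f\text{ a solution}:f(x)\in L(x)\text{ for all }x\}$$
for some rulebook and lists $L(x)\subseteq\mathcal Y$. Its supported labels and supported overlap are
$$S(x)=\{f(x):f\in\mathcal C\},\qquad D(\mathcal C)=P\{x:|S(x)|\ge2\}.$$

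**Definition 2.2 (Transfer constant).** The *coherent core* $\mathcal C_\tau$ is the set of solutions in $\mathsf{Sel}_\tau$. The judge is *faithful* to the rulebook if, at each input, each admissible label is taken by some member of $\mathcal C_\tau$. The *transfer constant* is
$$\rho(\Gamma)=\inf V(\mathcal C_\tau)/D^\star_\tau,$$
over all input spaces, distributions, thresholds, rulebooks and faithful judges with $D^\star_\tau>0$.

Faithfulness sets aside overlap that the rules simply eliminate. Every nonempty coherent core is a $\Gamma$-class. Conversely, every $\Gamma$-class is the coherent core of a faithful judge: take $\pi(\cdot\mid x)$ uniform on $S(x)$ and $\tau<1/C$. Hence
$$\rho(\Gamma)=\inf V(\mathcal C)/D(\mathcal C),\tag{2}$$
over all $\Gamma$-classes and distributions with $D(\mathcal C)>0$. In this form the results also apply to unfaithful judges.

### 2.2 The conflict graph

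A *switch* $ab$ is an ordered pair of distinct labels, read as a change from $a$ to $b$.

**Definition 2.3 (Conflict graph).** The vertices of $G_\Gamma$ are the switches. Two switches $ab$ and $cd$, possibly equal, are adjacent if some $\Gamma$-class $\mathcal C$ has inputs $x,x'$ with
$$\{(f(x),f(x')):f\in\mathcal C\}=N_{ab,cd}:=\{(a,c),(b,c),(a,d)\}.$$

Thus either switch can be made alone, but they cannot be made together. For a loopless graph, the fractional chromatic number satisfies
$$\frac1{\chi_f}=\min_w\max_Iw(I)=\max_{\mathbf I}\min_v\Pr[v\in\mathbf I].\tag{3}$$
Here $w$ ranges over probability vectors on the vertices, $I$ over independent sets, and $\mathbf I$ over random independent sets (Scheinerman and Ullman, 1997). If there is a loop, set $\chi_f=\infty$.

An operation $g:\mathcal Y^k\to\mathcal Y$ *preserves* $\Gamma$ if applying it coordinatewise to $k$ tuples of any $R\in\Gamma$ gives a tuple of $R$. We reserve the word *polymorphism* for such an operation that always returns one of its arguments. Polymorphisms include the projections and are closed under composition. Applied pointwise, they map members of a $\Gamma$-class to a member of that class.

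The *$k$-ary universal rulebook* has input set $\mathcal Y^k$. For each $R\in\Gamma$ and each matrix whose $k$ columns lie in $R$, it imposes $R$ on the rows. Its solutions are exactly the $k$-ary operations preserving $\Gamma$. Finitely many of these rules suffice, since there are finitely many operations.

**Lemma 2.4 (Ternary test).** *The switches $ab$ and $cd$ are nonadjacent if and only if some ternary polymorphism satisfies $g(b,a,a)=b$ and $g(c,d,c)=d$.*

*Proof.* Such a $g$ maps $(b,c),(a,d),(a,c)$ to $(b,d)$, so no $\Gamma$-class restricts to $N_{ab,cd}$.

Conversely, give each input $(u,v,w)$ of the ternary universal rulebook the list $\{u,v,w\}$. The resulting class consists of the ternary polymorphisms. Its restriction to the inputs $(b,a,a)$ and $(c,d,c)$ lies in $\{a,b\}\times\{c,d\}$, and the projections supply the three elements of $N_{ab,cd}$. If no such $g$ exists, the restriction equals $N_{ab,cd}$. ∎

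For finite $\Gamma$, the graph can therefore be computed by a finite search.

## 3 Exact Transfer Constants

### 3.1 The transfer formula

**Theorem 3.1 (Exact transfer constant).** *For every rule language,*
$$\rho(\Gamma)=\frac1{\max\{2,\chi_f(G_\Gamma)\}}.$$
*Moreover, every $\Gamma$-class has a random member $F$, not depending on $P$, such that $\Pr[F(x)=y]\le1-\rho(\Gamma)$ for every label $y$ whenever $|S(x)|\ge2$.*

*Proof sketch; full proof in Appendices A.1 and A.2.* For the upper bound, we glue conflicts together to obtain a class that encodes independent sets.

For the lower bound, suppose there is no loop. Each pair of labels is then of one of two types. On the first, binary polymorphisms can favor either label. On the second, a ternary polymorphism acts as parity. Duality and a Helly argument give a random binary polymorphism that favors each direction of every pair of the first type with probability at least $\min\{1/2,1/\chi_f\}$. We combine it with the parity operation and use the result to merge witnesses for all supported labels into one random target. ∎

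### 3.2 The possible values

**Corollary 3.2 (Two labels).** *Let $C=2$. If $G_\Gamma$ has a loop, then $\rho(\Gamma)=0$. Otherwise $V(\mathcal C_\tau)=V^\star_\tau$ for every rulebook, faithful judge and input distribution.*

*Proof.* A loopless graph on two vertices has $\chi_f\le2$. Hence $D^\star_\tau/2\le V(\mathcal C_\tau)\le V^\star_\tau=D^\star_\tau/2$. ∎

**Corollary 3.3 (Sharp gap).** *For $C\ge3$, the least positive transfer constant on $C$ labels is $1/\binom C2$. As $C$ varies, the transfer constants are exactly the rationals in $[0,1/2]$.*

*Proof sketch; full proof in Appendix A.3.* At most $\binom C2$ binary polymorphisms are needed to cover all directions. Conversely, any graph on the unordered label pairs can be imposed as a system of conflicts. ∎

### 3.3 Restricted admissible sets

Theorem 3.1 allows arbitrary admissible sets. If only certain sets can occur, they can be added to $\Gamma$ as unary relations, and the coherent core becomes the full solution set of a rulebook. This can change the outcome. For example, the rule $u+v=w\pmod3$ produces a loop once the lists $\{0,1\}$ are allowed. Without such lists, a uniform solution is uniform at every input whose label is not forced.

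Call a binary relation *exclusive* if, for some $a\ne b$, it contains $(a,a),(a,b),(b,a)$ and contains no $(c,c)$ with $c\ne a$.

**Theorem 3.4 (Gap without lists).** *If some rulebook over $\Gamma$ has a solution set whose restriction to two inputs is exclusive, then $V(\mathcal C)/D(\mathcal C)$ can be arbitrarily small for full solution sets $\mathcal C$. Otherwise every nonempty solution set satisfies $V(\mathcal C)\ge D(\mathcal C)/(2C^2)$.*

The proof is in Appendix A.4.

## 4 Certification of Coherent Floors

### 4.1 Mixture judges

Faithfulness is a global property, which an audit of isolated inputs cannot check. It can be replaced by a model of the judge. Call $\pi$ a *mixture judge* if $\pi(y\mid x)=\Pr[F(x)=y]$ for some random solution $F$. Such a judge follows a hidden coherent reading. Even so, thresholding can exclude every coherent reading.

Call a polymorphism *repeating* if its value always occurs at least twice among its arguments. Its arity necessarily exceeds $C$. Binary-label majority is an example. Below, $A_\sigma$ and $D^\star_\sigma$ are defined for any $\sigma\in(0,1)$ by the formulas of Section 2.1.

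**Theorem 4.1 (Thresholded mixtures).** *Let $\tau\le1/C$.*

*(a) Suppose $\Gamma$ has a repeating polymorphism of arity $k+1$ and $k(C-1)\tau\le1$. Put $\sigma=(k-1)(C-1)\tau$. Then every mixture judge has a nonempty coherent core, and $V(\mathcal C_\tau)\ge\rho(\Gamma)D^\star_\sigma$.*

*(b) If $\Gamma$ has no repeating polymorphism, then some rulebook and mixture judge have $\mathcal C_\tau=\varnothing$, however small $\tau$ is.*

*(c) For any $\Gamma$, any mixture judge, any $\sigma$, any integer $n\ge2$ and any $\zeta\ge2n(C-1)\tau$,*
$$V\bigl(\{\text{solutions in }\mathcal F_{\tau,\zeta}\}\bigr)\ge\rho(\Gamma)\bigl(1-2(1-\sigma)^{n-1}\bigr)D^\star_\sigma.$$

*Proof.* (a) We first show that lists can be met at all inputs if they can be met at any $k$ or fewer. Induct on the number of inputs at which the lists are enforced. Given more than $k$, choose $k+1$ of them, and for each take a solution that meets all enforced lists except possibly that one. At any enforced input, a label outside the list occurs at most once among these solutions. The repeating polymorphism therefore combines them into a solution meeting all enforced lists.

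The random solution $F$ is inadmissible at a given input with probability less than $(C-1)\tau$. By a union bound, any $k$ admissibility requirements can be met, so $\mathcal C_\tau\ne\varnothing$.

Now let $y\in A_\sigma(x)\subseteq A_\tau(x)$, and replace the list at $x$ by $\{y\}$. This list is met with probability at least $\sigma$, while $k-1$ other lists fail with total probability less than $\sigma$. Hence $y$ is supported. Thus $D(\mathcal C_\tau)\ge D^\star_\sigma$, and (2) applies.

(b) Take the $n$-ary universal rulebook with $n>1/\tau$, and let $F$ be a uniformly chosen projection. Then $\pi(y\mid x)$ is the frequency of $y$ in the tuple $x$. An admissible solution would be a repeating polymorphism.

(c) Draw independent copies $F_1,\dots,F_n$ of $F$, and let $\mathcal C$ be the $\Gamma$-class with lists $\{F_1(x),\dots,F_n(x)\}$. Let $Z$ be the mass of inputs at which some $F_j$ is inadmissible. Let $M$ be the mass of inputs with $|A_\sigma(x)|\ge2$ at which all $F_j$ agree. Then
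$$\mathbb EZ<\zeta/2,\qquad\mathbb EM\le(1-\sigma)^{n-1}D^\star_\sigma.$$
By Markov's inequality, some draw has both $Z<\zeta$ and $M\le2(1-\sigma)^{n-1}D^\star_\sigma$. For this draw, $\mathcal C\subseteq\mathcal F_{\tau,\zeta}$ and $D(\mathcal C)\ge D^\star_\sigma-M$. Apply (2). ∎

### 4.2 The certificate and its computational limit

**Corollary 4.2 (Coherent certificate).** *Take $\sigma=\tau$ for a faithful judge, or take $\sigma$ as in Theorem 4.1(a) under its hypotheses. Let $\widehat D_\sigma$ be the fraction of $N$ independent inputs with $|A_\sigma(x)|\ge2$. With probability at least $1-\delta$,*
$$V(\mathcal C_\tau)\ge\rho(\Gamma)\Bigl(\widehat D_\sigma-\sqrt{\log(2/\delta)/(2N)}\Bigr)_+.$$

*Proof.* Apply Hoeffding's inequality to $\widehat D_\sigma$. ∎

When there is a loop, a more elaborate efficient procedure does not help.

**Proposition 4.3 (Approximation dichotomy).** *Fix a finite $\Gamma$. An instance is a rulebook, lists defining a $\Gamma$-class $\mathcal C$, and a rational $P$. If $\rho(\Gamma)>0$, then $V(\mathcal C)$ can be approximated within a factor $1/\rho(\Gamma)$ in polynomial time. Otherwise, approximating it within $|\mathcal X|^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon\in(0,1/2)$.*

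The proof is in Appendix A.5.

## 5 Worked Examples

| Rules | Labels | Reason | $\rho$ |
|---|---|---|---|
| Entailment, $u\le v$ | 2 | min and max are polymorphisms | $1/2$ |
| Paraphrase, negation, parity | 2 | $u\oplus v\oplus w$ is a polymorphism | $1/2$ |
| Entailment with negation | 2 | $u\le w\ne v$ gives a loop | $0$ |
| Transitive preferences, $u\wedge v\Rightarrow w$ | 2 | the list $\{0\}$ at $w$ gives a loop | $0$ |
| Score differences, $u-v\le t$ | any $C$ | min and max are polymorphisms | $1/2$ |

In the first and last rows, Lemma 2.4 shows that the upward switches form an independent set, as do the downward switches.

The first three rows show that two lossless kinds of rule can together destroy the floor. Majority preserves entailment, paraphrase and negation, so for these rules every mixture judge is faithful, by the proof of Theorem 4.1(a) with $k=C=2$.

## 6 Discussion and Limitations

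**Summary.** Although rules may have any arity, the worst-case loss from imposing them is determined by the pairwise conflicts they can express. A switch that conflicts with itself permits total loss. Otherwise the loss is given by a fractional coloring.

**Scope of the guarantees.** Target blindness, and either faithfulness or the mixture model, are assumptions that the audit does not test. The coherent core contains every admissible solution, so a smaller pool of written reading clauses may have a smaller value. We report no experiments.

**Future work.** Our exact constant compares the coherent value with $D^\star_\tau$. Since $D^\star_\tau/2\le V^\star_\tau\le D^\star_\tau$, it determines the worst-case ratio to $V^\star_\tau$ within a factor of two. We do not determine that ratio exactly for $C\ge3$, nor the exact constant of each language in the setting of Theorem 3.4.

## Appendix A: Deferred Proofs and Supporting Statements

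### A.1 The upper bound in Theorem 3.1

**Lemma A.1 (Gluing).** *Let $J$ be a finite simple graph, and let $\phi$ map its vertices to switches, sending edges to edges or loops of $G_\Gamma$. There is a $\Gamma$-class with $O_\Gamma(|J|^2)$ inputs, including the vertices of $J$, with the following properties. A vertex $v$ with $\phi(v)=ab$ always has label $a$ or $b$. The sets of vertices that receive their second label are exactly the independent sets of $J$.*

*Proof.* Give each vertex its two-label list. For each edge, take a fresh copy of the rulebook and lists witnessing the corresponding conflict, and identify its two distinguished inputs with the endpoints. The copies share only vertices of $J$. A labeling of the vertices therefore extends exactly when it extends in each copy, that is, when no edge has both endpoints switched. ∎

Every vertex of $J$ has two supported labels. Let $P$ tend, through distributions of full support, to a probability vector $w$ on the vertices. Then $D(\mathcal C)\to1$. Taking $f'$ in (1) to switch no vertex gives
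$$\rho(\Gamma)\le\max_Iw(I).$$
If $G_\Gamma$ has a loop, map $J=K_n$ to it and take $w$ uniform. This gives $\rho(\Gamma)\le1/n$ for every $n$. Otherwise take $J=G_\Gamma$ and the optimal $w$ in (3), giving $\rho(\Gamma)\le1/\chi_f(G_\Gamma)$. Finally, one input with two labels and no rules gives $\rho(\Gamma)\le1/2$.

### A.2 The lower bound in Theorem 3.1

If $G_\Gamma$ has a loop there is nothing more to prove, so assume it has none. By Lemma 2.4, each switch $ab$ has a ternary polymorphism with
$$g(b,a,a)=g(a,b,a)=b.\tag{4}$$

On a pair $\{a,b\}$, a binary polymorphism $s$ is either a projection or commutative. Say that *$b$ beats $a$* under $s$ if $s(a,b)=s(b,a)=b$. Call the pair, and its two switches, *flexible* if some binary polymorphism is commutative on it, and *rigid* otherwise.

A *tournament* is a binary polymorphism that is commutative on every flexible pair and is the first projection on every rigid pair. Applying a polymorphism pointwise to tournaments gives a tournament.

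**Lemma A.2 (Normal forms).**

*(a) Tournaments exist. For each flexible switch $ab$, there is one under which $b$ beats $a$.*

*(b) Some ternary polymorphism $h$ is a minority on every rigid pair. That is, $h(u,v,v)=h(v,u,v)=h(v,v,u)=u$ for $u,v$ in the pair.*

*Proof.* (a) If $a$ beats $b$ under $s$, then $b$ beats $a$ under $g(u,v,s(u,v))$, with $g$ as in (4). So both directions occur on every flexible pair.

It remains to turn any binary polymorphism $s$ into a tournament without changing it on pairs where it is commutative. For each flexible pair in turn, choose a polymorphism $t$ commutative on that pair, and replace $s$ by $t(s(u,v),s(v,u))$. This makes $s$ commutative on that pair and leaves it unchanged wherever it was commutative already. Finally replace $s$ by $s(s(u,v),u)$. This is unchanged on flexible pairs and is the first projection on rigid pairs.

(b) Fix a rigid pair and take $g$ from (4). Identifying two arguments of $g$ gives a projection on this pair. Hence $g(u,v,v)=g(v,u,v)=u$ throughout the pair. If also $g(v,v,u)=u$, then $g$ is a minority there. Otherwise $g(v,v,u)=v$ throughout the pair, and we use
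$$(y_1,y_2,y_3)\mapsto g\bigl(z,y_3,g(y_1,y_2,z)\bigr),\qquad z=g(y_1,y_2,y_3).$$
On $(u,v,v)$, $(v,u,v)$ and $(v,v,u)$ this evaluates to $g(u,v,v)$, $g(u,v,v)$ and $g(v,u,v)$ respectively, and each equals $u$.

Now suppose $h$ is a minority on a collection of rigid pairs, but not on a further rigid pair. After permuting arguments, $h(v,v,u)=v$ throughout the new pair. Let $h'$ be a minority on the new pair. The composition $h(h',h',h)$ equals $h$ on the old pairs and $h'$ on the new one. Induction, starting from a projection and the empty collection, finishes the proof. ∎

**Lemma A.3 (Balanced tournaments).** *There is a random tournament under which, for every flexible switch $ab$, $b$ beats $a$ with probability at least $\min\{1/2,1/\chi_f(G_\Gamma)\}$.*

*Proof.* We may assume a flexible switch exists. Let $T_{ab}$ be the nonempty set of tournaments under which $b$ beats $a$. Put
$$\theta=\max_\lambda\min_{ab\text{ flexible}}\lambda(T_{ab}),$$
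where $\lambda$ ranges over distributions on tournaments. Suppose $\theta<1/2$. We must show that $\theta\ge1/\chi_f$.

Fix an optimal $\lambda$. The minimax theorem gives a probability vector $w$ on the flexible switches such that
$$w\{ab:s\in T_{ab}\}\le\theta\quad\text{for every tournament }s.\tag{5}$$
By complementary slackness, $\lambda(T_{ab})=\theta$ on the support of $w$. We claim that the sets $T_{ab}$, $ab\in I$, have a common member whenever $I$ is an independent subset of this support.

First let $I=\{ab,cd\}$, and suppose the two sets are disjoint. Choose $s_1\in T_{ab}$ and $s_2\in T_{cd}$. Since $2\theta<1$, there is a tournament $s_3$ in neither set. The winners under $s_1,s_2,s_3$ are $b,a,a$ on the first pair and $c,d,c$ on the second. With $g$ from Lemma 2.4, the tournament $g(s_1,s_2,s_3)$ lies in both sets, a contradiction.

For $|I|\ge3$, choose three distinct switches in $I$. By induction there are tournaments $s_1,s_2,s_3$ such that $s_j$ lies in all the sets except possibly that of the $j$th chosen switch. On each flexible pair, the tournament $s_1(s_2(u,v),s_3(u,v))$ follows $s_2$ and $s_3$ if they agree, and follows $s_1$ otherwise. It thus follows the majority, and lies in all the sets.

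By (5), every independent set of $G_\Gamma$ has $w$-weight at most $\theta$. Equation (3) gives $1/\chi_f\le\theta$. ∎

**Lemma A.4 (Merging witnesses).** *Let $\theta\le1/2$. Suppose that, under some random tournament, $b$ beats $a$ with probability at least $\theta$ for each flexible switch $ab$. Then every $\Gamma$-class has a random member $F$ with $\Pr[F(x)=y]\le1-\theta$ for all $y$ whenever $|S(x)|\ge2$.*

*Proof.* Fix $f_0\in\mathcal C$. Choose $f_1,\dots,f_m\in\mathcal C$ with $\{f_i(x):1\le i\le m\}=S(x)$ for every $x$.

*Step 1 (the merging operation).* Draw the tournament $s$. With $h$ from Lemma A.2, define
$$g(u,v,w)=h\bigl(s(u,s(v,w)),\ s(v,s(w,u)),\ s(w,s(u,v))\bigr).$$
On a rigid pair, $g$ is a minority. On a flexible pair, it sends every nonconstant triple to the winner. Consequently
$$g(c,a,a)=g(a,c,a)=\begin{cases}a&\text{if $a$ beats $c$},\\c&\text{otherwise.}\end{cases}\tag{6}$$

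*Step 2 (the random target).* Put $\tilde f_i=g(f_i,f_0,f_0)$. Starting from $F=f_0$, make two passes through the updates
$$F\leftarrow g(F,\tilde f_i,f_0),\qquad i=1,\dots,m.$$
In the first pass, perform every update. In the second, perform each independently with probability $1/2$. Throughout, $F\in\mathcal C$.

Fix $x$ with $|S(x)|\ge2$. Write $a=f_0(x)$ and $c_i=\tilde f_i(x)$, and call the current value $F(x)$ the *state*. By (6), the labels $c_i$ run through
$$K=\{c\in S(x):a\text{ does not beat }c\}.$$
The state stays in $K$, because $g$ returns one of its arguments. Again by (6), an update with $c_i=a$ leaves the state unchanged, and an update from state $a$ produces $c_i$.

*Step 3 (avoiding each label).* We show that each $y\in S(x)$ is avoided with probability at least $\theta$. Labels outside $S(x)$ are always avoided.

1. *The label $y$ differs from $a$, and $\{a,y\}$ is flexible.* With probability at least $\theta$, $a$ beats $y$. Then $y\notin K$.

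2. *The label $y$ differs from $a$, and $\{a,y\}$ is rigid.* Then $y\in K$. Consider the last update of the second pass with $c_i=y$. If the state is $y$, performing the update gives $g(y,y,a)=a$. If the state is not $y$, skipping the update keeps it so. No later update can introduce $y$, so $y$ is avoided with probability at least $1/2$.

3. *The label $y$ equals $a$, and some $b\in S(x)$ forms a rigid pair with $a$.* Since $b\in K$, the second pass has a last update with $c_i\ne a$. If the state is $a$, performing this update moves it away from $a$. Otherwise, skipping it keeps the state away from $a$. Later updates change nothing, so $a$ is avoided with probability at least $1/2$.

4. *The label $y$ equals $a$, and there is no such rigid pair.* Fix $b\in S(x)\setminus\{a\}$. With probability at least $\theta$, $b$ beats $a$. Then $U=K\setminus\{a\}$ is nonempty, and all its labels beat $a$. Any $s$-product of labels from $K$ that includes a label of $U$ lies in $U$. So $g$ sends every triple from $K$ that meets $U$ into $U$. The state therefore enters $U$ during the first pass and never leaves. ∎

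Lemmas A.3 and A.4, together with (1) and (2), give $\rho(\Gamma)\ge\min\{1/2,1/\chi_f(G_\Gamma)\}$. The construction does not use $P$. This completes the proof of Theorem 3.1. ∎

### A.3 Proof of Corollary 3.3

Suppose $G_\Gamma$ is loopless. If no pair is flexible, Lemma A.4 gives $\rho(\Gamma)=1/2$. Otherwise take a minimal family of tournaments meeting every $T_{ab}$, and let $r\ge2$ be its size. Each member is the only one in some $T_{ab}$. If $r\ge3$, two members cannot have their private switches on the same unordered pair, since a third member would agree with one of them there. Hence $r\le\max\{2,\binom C2\}$. Lemma A.4, applied to a uniform member of the family, gives $\rho(\Gamma)\ge1/\binom C2$ for $C\ge3$.

For sharpness, order the labels. Let $J$ be any simple graph on the switches $ab$ with $a<b$, and let $\Gamma_J$ consist of the relations $N_{ab,cd}$ for the edges of $J$. Then $G_{\Gamma_J}$ contains $J$, so
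$$\rho(\Gamma_J)\le p:=1/\max\{2,\chi_f(J)\}.$$

For an independent set $I$ of $J$, let $s_I$ act as max on the pairs in $I$ and as min on all other pairs. To see that it preserves $N_{ab,cd}$, assume by symmetry that $cd\notin I$. A second output coordinate equal to $d$ forces both input tuples to be $(a,d)$, so the output is never $(b,d)$.

By Lemma 2.4 with $g(u,v,w)=s_I(u,v)$, the switches whose second label wins under $s_I$ form an independent set of $G_{\Gamma_J}$. By (3) and random deletion of vertices, we can choose a random $I$ containing each vertex of $J$ with probability exactly $p$. Each switch is then covered with probability $p$ or $1-p\ge p$. Thus $\rho(\Gamma_J)=p$.

Taking $J$ complete attains $1/\binom C2$. Every rational number at least $2$ is the fractional chromatic number of a Kneser graph, and all finite fractional chromatic numbers are rational (Scheinerman and Ullman, 1997). Padding with isolated vertices gives the second statement. ∎

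### A.4 Proof of Theorem 3.4

Given an exclusive relation, impose a copy of its rulebook on each pair among $n$ inputs, and let $P$ tend to the uniform distribution on these inputs. Each of them supports $a$ and $b$, but every label other than $a$ occurs at most once. Predicting $a$ gives a limiting ratio of at most $(C-1)/n$.

Now suppose no exclusive relation arises. Choose $f_0,\dots,f_m$ as in Lemma A.4. For each switch $ab$, we construct a random solution $F_{ab}$ with
$$\Pr[F_{ab}(x)\ne a]\ge\tfrac12\quad\text{whenever }f_0(x)=a\text{ and }b\in S(x).\tag{7}$$
In this proof, operations preserve $\Gamma$ but need not return one of their arguments. If some operation has $g(a,\dots,a)\ne a$, take $F_{ab}=g(f_0,\dots,f_0)$. So assume that every operation fixes $a$ in this sense.

An *$a$-operation* is an operation with its last argument set to $a$. These are closed under composition. We apply them to solutions by substituting $f_0$ for the last argument, which again gives a solution.

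For labels $u,v\ne a$, write $u\to v$ if some binary $a$-operation has $u*a=a*u=v$. The ternary universal rulebook, restricted to the inputs $(u,a,a)$ and $(a,u,a)$, gives a relation containing $(a,a),(a,u),(u,a)$. It is not exclusive, so every $u\ne a$ has a successor. The relation $\to$ is transitive, as the composition $(y*z)*'a$ shows. Hence $b\to c\to c$ for some $c\ne a$.

Let $*$ witness $c\to c$. Among the unary $a$-operations fixing $c$, choose $e$ with a range $U$ of least size. Put
$$r(u)=e(u*a),\qquad\ell(u)=e(a*u).$$
Both $r\circ e$ and $\ell\circ e$ fix $c$ and have range inside $U$. By minimality, $r$ and $\ell$ permute $U$. With $q=C!$, the $a$-operation
$$u\diamond v=e\bigl(r^{q-1}(u)*\ell^{q-1}(v)\bigr)$$
takes values in $U$ and satisfies $u\diamond a=a\diamond u=u$ for $u\in U$. Since $b\to c$, there is also a unary $a$-operation $p$ with range inside $U$ and $p(b)=c$.

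Start from $F=f_0$. For $i=1,\dots,m$, replace $F$ by $F\diamond p(f_i)$ independently with probability $1/2$. At an input covered by (7), there is a last index with $p(f_i(x))\ne a$. The argument of case 3 in Lemma A.4 now proves (7).

Put $M=C(C-1)$. Mix the $F_{ab}$ with weight $2/(2M+1)$ each, and $f_0$ with weight $1/(2M+1)$. Whenever $|S(x)|\ge2$, both the label $f_0(x)$ and its complement have probability at least $1/(2M+1)\ge1/(2C^2)$. Apply (1). ∎

### A.5 Proof of Proposition 4.3

We use two published results.

- Bulatov (2011): if on each pair of labels some polymorphism acts as a semilattice, majority or minority operation, then satisfiability of a rulebook with lists is decidable in polynomial time.
- Zuckerman (2007): for every $\varepsilon>0$, approximating the independence number of an $n$-vertex graph within $n^{1-\varepsilon}$ is NP-hard.

If $\rho(\Gamma)>0$, Lemma A.2 verifies Bulatov's condition. We can then compute every $S(x)$ by fixing one label at a time. This gives $D(\mathcal C)$, and $\rho(\Gamma)D(\mathcal C)\le V(\mathcal C)\le D(\mathcal C)$.

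Otherwise, let $J$ be a graph with $n\ge2$ vertices and independence number $\alpha$. Apply Lemma A.1, mapping $J$ to a loop. Give the auxiliary inputs total mass at most $1/n$, and spread the rest evenly over the vertices. For the lower bound in (1), use the fair mixture of two members that switch the empty set and a maximum independent set. For the upper bound, predict the first of these. We obtain
$$\frac\alpha{4n}\le V(\mathcal C)\le\frac{2\alpha}n.$$
Since $|\mathcal X|=O(n^2)$, an approximation within $|\mathcal X|^{1/2-\varepsilon}$ would approximate $\alpha$ within $O(n^{1-2\varepsilon})$. ∎

## References

- Anahtarci, B. (2026). NL-PAC: Specification ambiguity and certified minimax risk floors in LLM-mediated supervision. arXiv:2607.08961.
- Baker, K. A., and Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143.
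- Brightwell, G., and Keller, M. T. (2015). The reversal ratio of a poset. *Order* 32. arXiv:1107.2846.
- Bulatov, A. A. (2011). Complexity of conservative constraint satisfaction problems. *ACM Transactions on Computational Logic* 12(4).
- Crescenzi, P., and Rossi, G. (2002). On the Hamming distance of constraint satisfaction problems. *Theoretical Computer Science* 288.
- Dietrich, F., and List, C. (2007). Judgment aggregation by quota rules: Majority voting generalized. *Journal of Theoretical Politics* 19.
- Fluri, L., Paleka, D., and Tramèr, F. (2024). Evaluating superhuman models with consistency checks. *IEEE SaTML*.
- Geiger, D. (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics* 27.
- Gopalan, P., Kolaitis, P. G., Maneva, E., and Papadimitriou, C. H. (2009). The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing* 38.
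- Hobby, D., and McKenzie, R. (1988). *The Structure of Finite Algebras*. American Mathematical Society.
- Kolmogorov, V., and Živný, S. (2013). The complexity of conservative valued CSPs. *Journal of the ACM* 60(2).
- Post, E. L. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.
- Scheinerman, E. R., and Ullman, D. H. (1997). *Fractional Graph Theory*. Wiley.
- Takhanov, R. (2010). A dichotomy theorem for the general minimum cost homomorphism problem. *STACS*.
- Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.
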